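# The Price of Collapsing: Worst-Case Efficiency Loss of Non-Collapsible Submodels in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Bayesian network is estimation-collapsible over a set $M$ of variables, discarding $M$ leaves the maximum likelihood estimate of the remaining margin unchanged. Wu, He and Guo showed how to verify this property on a completed partially directed acyclic graph (CPDAG) in linear time. We ask how much can be lost when their test fails. We define the *price of collapsing* as the largest factor by which discarding $M$ inflates a Cramér–Rao bound, over all distributions in the model and all functionals of the margin. For discrete networks, the price is always $1$ or $\infty$. For Gaussian networks, it lies in $\{1\}\cup[2,|M|]\cup\{\infty\}$, and both endpoints are attained. We characterize the three Gaussian cases graphically and distinguish them in linear time. For a single target variable, the price equals the number of root ancestors in a polytree, and a number of maximal cliques when the ancestors form a decomposable model. In general, it need not be an integer and is NP-hard to compute.

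## 1 Introduction

A Bayesian network on a large vertex set $V$ is often used to answer questions about a small subset $R$. It is then tempting to ignore $M=V\setminus R$ and fit a model to $X_R$ alone. Estimation-collapsibility says that this shortcut reproduces the estimate obtained from the full model [2, 3]. Wu, He and Guo [1] characterized it through *sequential $c$-simplicial sets* of the CPDAG, and their DSCS algorithm verifies it in linear time.

A negative answer from DSCS leaves a practical decision open. If discarding $M$ costs a few percent in precision, one may still prefer not to measure it. If it can multiply the required sample size without limit, the decision is different. This suggests the following question:

*When a submodel is not collapsible, how much efficiency can be lost by using it, and can the loss be read from the CPDAG?*

We answer this question with the following contributions.

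- In Section 3.1, we define the price of collapsing and prove that failure of collapsibility is never mild in the worst case. The price is infinite for discrete networks and at least $2$ for Gaussian networks.
- In Section 3.2, we give a necessary and sufficient graphical criterion for a finite Gaussian price, and show that a finite price of a non-collapsible set is at most $|M|$. This defines a class strictly between estimation-collapsibility and model collapsibility. We recognize it in time $O(|V|+|E^*|)$.
- In Section 4, we compute the price exactly for two classes of graphs, and prove that the general problem is NP-hard even when $|R|=1$.

## 2 Preliminaries and Related Works

### 2.1 Graphical terminologies

We follow the notation of [1]. A directed acyclic graph (DAG) is written $\vec G$, its CPDAG is $G^*=(V,E^*)$, and $\mathcal M(G^*)$ is its Markov equivalence class. The subgraph induced by $A$ is $\vec G_A$. Parents, children and ancestors are denoted by $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{an}$. A capital letter includes the argument, as in $\mathrm{Pa}(v)=\mathrm{pa}(v)\cup\{v\}$. A *root* is a vertex without parents. "Earlier" and "later" refer to a fixed topological order.

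A *v-structure* is a configuration $u\to c\leftarrow v$ with $u,v$ nonadjacent. Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree [14]. A DAG without v-structures has a chordal skeleton. Conversely, maximum cardinality search orients a chordal graph acyclically and without v-structures in linear time, and any prescribed clique can be placed first [15, 16].

Throughout, $R\ne\emptyset$ and $M=V\setminus R$.

### 2.2 Bayesian networks and their scores

We consider two families. The *discrete* family consists of the strictly positive distributions that factorize along $\vec G$, on fixed finite state spaces of size at least two. The *Gaussian* family is
$$X_v=\sum_{u\in\mathrm{pa}(v)}\beta_{vu}X_u+\sigma_v\varepsilon_v,\qquad \sigma_v>0,$$
with independent standard normal $\varepsilon_v$. Both families depend only on $G^*$.

At a distribution $P$, the scores form a subspace $T$ of $L^2(P)$, with an orthogonal decomposition $T=\bigoplus_vT_v$. In the discrete family, $T_v$ consists of the functions of $X_{\mathrm{Pa}(v)}$ with mean zero given $X_{\mathrm{pa}(v)}$. In the Gaussian family,
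$$T_v=\operatorname{span}\{\varepsilon_v^2-1,\ \varepsilon_vX_u: u\in\mathrm{pa}(v)\}.$$
In both cases, elements of $T_v$ have mean zero given all earlier variables. We write $\Pi$ for the orthogonal projection onto $T$. The scores available from $X_R$ alone form the space $T^R=\{E[s\mid X_R]:s\in T\}$.

### 2.3 Existing criteria and efficiency comparisons

A vertex of $G^*$ is *$c$-simplicial* if it has no children and its undirected neighbors form a clique. A set is *sequential $c$-simplicial* if its vertices can be deleted one at a time, each being $c$-simplicial when deleted.

**Proposition 1** ([1, Theorem 1], building on [3]). *A set $M$ is sequential $c$-simplicial in $G^*$ if and only if some DAG in $\mathcal M(G^*)$ has no edge from $M$ to $R$. For discrete and Gaussian networks, this is equivalent to estimation-collapsibility over $M$.*

Criteria for undirected models go back to [4, 5]. Heng, Sun and Guo [6] find the smallest superset of $R$ that is *model collapsible*, meaning that its marginal model is the model of the induced subgraph. Deng et al. [7] solve the analogous problem for estimation-collapsibility, using a criterion based on inducing paths and v-structures. These works decide whether two models or two estimates coincide. They do not bound the loss when the estimates differ.

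The closest work on efficiency is that of Guo, Perković and Rotnitzky [8], which builds on [9]. It identifies the variables whose removal causes no loss for an interventional mean. Gains from supplementary variables in particular small models were studied by Cox [10], and Gupta, Lipton and Childers [11] showed that they can be unbounded in a Gaussian confounder–mediator graph. To our knowledge, neither a criterion for bounded loss in general DAGs nor the gaps proved below were previously known.

## 3 CPDAG-Based Classification of the Price of Collapsing

### 3.1 The price of collapsing

Let $\psi$ be a smooth functional of the law of $X_R$, with influence function $g(X_R)$, and let $f$ be the projection of $g$ onto $T^R$. The Cramér–Rao bound for $\psi$ from observations of $X_R$ is $\|f\|^2$. Since $g-f\perp T$, the bound from observations of $X_V$ is $\|\Pi f\|^2$. Every $f\in T^R$ arises in this way.

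**Definition 1.** The *price of collapsing* over $M$ is $\kappa=\sup_P\kappa_P$, where
$$\kappa_P=\max_{0\ne f\in T^R}\frac{\|f\|^2}{\|\Pi f\|^2}
=\max_{0\ne f\in T^R}\ \min_{\substack{s\in T\\ E[s\mid X_R]=f}}\frac{\|s\|^2}{\|f\|^2}.\tag{1}$$
We write $\kappa_{\rm disc}$ and $\kappa_{\rm Gauss}$ for the two families, adding arguments $(\vec G,R)$ when needed.

Both expressions in (1) equal the inverse square of the smallest nonzero singular value of the map $s\mapsto E[s\mid X_R]$ on $T$. In particular, $\kappa\ge1$, and $\kappa$ depends on the graph only through $G^*$. The map annihilates $T_v$ for $v\notin\mathrm{An}(R)$, so deleting non-ancestors of $R$ does not change $\kappa$.

**Remark 1.** The number $1-1/\kappa_P$ is the largest fraction of missing information [12] that is less than one. The price is not an artifact of singular points of the marginal model. By continuity of singular values, the supremum is unchanged if it is restricted to the dense open set on which $\dim T^R$ is maximal.

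**Example 1.** Let $a\to b\leftarrow m$ be Gaussian, with $R=\{a,b\}$. The network is model collapsible onto $R$, so the submodel gives a consistent estimate of the slope of $X_b$ on $X_a$. However, discarding $m$ multiplies the asymptotic variance by $\operatorname{Var}(X_b\mid X_a)/\operatorname{Var}(X_b\mid X_a,X_m)$. Hence $\kappa_{\rm Gauss}=\infty$.

**Theorem 1.** *For a CPDAG $G^*$ and a set $M\subsetneq V$, the following five statements are equivalent:*

1. *$M$ is a sequential $c$-simplicial set in $G^*$;*
2. *$\kappa_{\rm disc}=1$;*
3. *$\kappa_{\rm disc}<\infty$;*
4. *$\kappa_{\rm Gauss}=1$;*
5. *$\kappa_{\rm Gauss}<2$.*

For discrete networks, DSCS therefore determines the price completely. For Gaussian networks, the constant $2$ is sharp: the graph $u\to r\leftarrow v$ with $R=\{r\}$ has price exactly $2$ by Theorem 3. The proof of Theorem 1 is in Appendix B.

### 3.2 Fast verification of bounded loss

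Fix any $\vec G\in\mathcal M(G^*)$. An *$M$-path* is a directed path whose last vertex, called its *end*, lies in $R$, and whose other vertices lie in $M$. A single vertex of $R$ is an $M$-path.

**Definition 2.** Two vertex-disjoint $M$-paths are *linked* if the first vertex of one has a parent on the other. The set $M$ is *path-coherent* if any two vertex-disjoint $M$-paths are linked exactly when their ends are adjacent.

In Example 1, the paths $a$ and $m\to b$ have adjacent ends but are not linked.

**Lemma 1.**

*(a) If $M$ is not path-coherent, then $\kappa_{\rm disc}=\kappa_{\rm Gauss}=\infty$.*

*(b) If $\vec G$ has a v-structure $u\to c\leftarrow v$ with $u,v\in M$ and $c\in\mathrm{An}(R)$, then $\kappa_{\rm disc}=\infty$ and $\kappa_{\rm Gauss}\ge2$.*

Definition 2 can involve exponentially many paths, so we next give a condition that is easy to check.

**Definition 3.** Restrict $\vec G$ to $\mathrm{An}(R)$ and retain only the edges whose tail is in $M$. The vertex sets of the resulting connected components are the *clusters*. A cluster $K$ is *uniform* if all its vertices have the same parents outside $K$ in $\vec G$.

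Every cluster $K$ has a nonempty target set $Q=K\cap R$. Its outside parents all lie in $R$.

**Definition 4.** The *sweep* of a cluster $K$ starts from $S=Q$ and $F=\emptyset$, and visits the vertices of $K$ from last to first. At $v$, with parents taken in $\vec G_K$, it performs three steps:

1. If $v\in S$, replace $S$ by $(S\cup F)\setminus\{v\}$.
2. If $S\not\subseteq\mathrm{pa}(v)$, the sweep *fails*.
3. Replace $F$ by $(F\cup\mathrm{pa}(v))\setminus(S\cup\{v\})$.

The cluster *passes* if the sweep never fails.

In the Gaussian model, the targets depend on the unvisited variables only through $X_S$ and a single linear combination of $X_F$. This is the idea behind Lemma 3.

**Lemma 2.** *If $M$ is path-coherent, then every cluster is uniform and passes the sweep.*

**Lemma 3.** *If a cluster $K$ passes the sweep, then $\kappa_{\rm Gauss}(\vec G_K,K\cap R)\le\max\{1,|K\cap M|\}$.*

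**Theorem 2.** *For any $\vec G\in\mathcal M(G^*)$, the following four statements are equivalent:*

1. *$\kappa_{\rm Gauss}<\infty$;*
2. *$M$ is path-coherent in $\vec G$;*
3. *every cluster is uniform and passes the sweep;*
4. *$\kappa_{\rm Gauss}\le\max\{1,|M|\}$.*

*When they hold, the Gaussian marginal model on $R$ is the model of $\vec G_R$, and*
$$\kappa_{\rm Gauss}(\vec G,R)=\max_K\ \kappa_{\rm Gauss}(\vec G_K,K\cap R).\tag{2}$$

**Remark 2.** The maximum likelihood estimate in the model of $\vec G_R$ is asymptotically efficient for that model. A finite price is therefore exactly the worst ratio of asymptotic variances between the two estimators compared in the definition of estimation-collapsibility.

**Algorithm 1: Detecting Bounded Loss**

```
Input : A CPDAG G* and a proper subset M of V.
Output: The class of the Gaussian price.
1  if DSCS(G*, M) = TRUE then return "price = 1";
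2  orient each chain component by maximum cardinality search;
3  restrict the resulting DAG to An(R) and find its clusters;
4  for each cluster K do
5      if K is not uniform or its sweep fails then
6          return "price = infinity";
7  return "2 <= price <= |M|".
```

Line 2 produces a member of $\mathcal M(G^*)$ [13], so correctness follows from Theorems 1 and 2. Lines 1–3 take linear time. Uniformity is checked by marking the outside parents of one vertex and scanning the other parent lists. In a sweep, each vertex moves from $F$ to $S$ at most once, and step 2 compares $|S|$ with the number of parents of $v$ in $S$. The total complexity is $O(|V|+|E^*|)$, the same as that of DSCS.

**Example 2.** Take the edges $u\to m\leftarrow v$, $m\to a$, $m\to b$ and $a\to b$, with $R=\{a,b\}$. There is one cluster. After visiting $b$, $a$ and $m$, the pair $(S,F)$ is successively
$$(\{a\},\{m\}),\qquad(\{m\},\emptyset),\qquad(\emptyset,\{u,v\}).$$
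The sweep passes, and Lemma 1(b) applies, so $2\le\kappa_{\rm Gauss}\le3$. If the edge $u\to a$ is added, the paths $u\to a$ and $v\to m\to b$ are not linked, and the price becomes infinite.

## 4 Exact Values and Computational Hardness

Suppose that $R=\{r\}$. No two $M$-paths are disjoint, so the Gaussian price is finite. It is the worst ratio between the asymptotic variances of the sample variance of $X_r$ and the full-model estimate of $\operatorname{Var}(X_r)$.

**Theorem 3.** *Let $R=\{r\}$.*

1. *If the skeleton of $\vec G_{\mathrm{An}(r)}$ is a tree, then $\kappa_{\rm Gauss}$ is the number of roots in $\mathrm{An}(r)$.*
2. *Suppose that $\vec G_{\mathrm{an}(r)}$ is nonempty and has no v-structure, and that every simplicial vertex of its skeleton $\Gamma$ is a parent of $r$. Then $\kappa_{\rm Gauss}$ is the number of maximal cliques of $\Gamma$.*

Taking $M$ to consist of nonadjacent parents of $r$ shows that the bound $|M|$ in Theorem 2 is attained for every $|M|\ge1$.

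**Remark 3.** The condition on simplicial vertices in part 2 is only a normalization. A simplicial vertex of $\Gamma$ that is not a parent of $r$ is childless in some equivalent DAG, and can be deleted without changing the price.

These formulas might suggest that the price always counts something. The next theorem shows that it does not.

**Theorem 4.** *Given $\vec G$, a vertex $r$ and an integer $k$, it is NP-hard to decide whether $\kappa_{\rm Gauss}(\vec G,\{r\})\ge k$. Moreover, there is a DAG on ten vertices with $6<\kappa_{\rm Gauss}(\vec G,\{r\})<7$.*

Both theorems are proved in Appendix C.

## 5 Conclusion

We have determined what a negative collapsibility test implies about worst-case efficiency. In a discrete network, the loss is unbounded. In a Gaussian network, it is either unbounded or between $2$ and $|M|$, and a linear-time algorithm decides which. Finding its exact value is NP-hard.

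A limitation is that the price is asymptotic and ranges over the whole model. Several of our lower bounds use nearly deterministic dependence, so the loss at a particular distribution can be much smaller. Bounds under restrictions on dependence strength remain open, as does the approximability of the Gaussian price.

## A Distributions with Large Loss

We use one construction for both families. Start from a law $P_0$ under which all variables are independent.

- In the Gaussian case, let $\xi_v=X_v$ be standard normal.
- In the discrete case, choose positive marginals $\mu_v$ and $\{\pm1\}$-valued functions $\xi_v=\xi_v(X_v)$ with mean zero.

Let $\eta$ be a function of the parents of $v$ with mean zero and variance one. We require it to be linear in the Gaussian case and $\{\pm1\}$-valued in the discrete case. For $0<\delta<1$, say that $v$ *copies* $\eta$ if, respectively,
$$X_v=\delta\eta+\sqrt{1-\delta^2}\,\varepsilon_v,\qquad\text{or}\qquad P(x_v\mid x_{\mathrm{pa}(v)})=\mu_v(x_v)(1+\delta\xi_v\eta).$$
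This preserves the marginal law of $X_v$. It also gives $E[\xi_v\mid X_{\mathrm{pa}(v)}]=\delta\eta$ and $E[\eta\mid X_v]=\delta\xi_v$. *Copying along* an edge $u\to v$ means taking $\eta=\xi_u$. Vertices not mentioned keep their conditional laws from $P_0$.

We shall use the following fact.

**(†)** *Let $u$ be earlier than $v$. If $X_v$ is independent of the earlier variables and $X_u$ is independent of $X_{\mathrm{Pa}(v)}$, then $\xi_u\xi_v\perp T$.*

Indeed, let $s\in T_w$. If $w$ is later than $v$, then $E[s\xi_u\xi_v]=0$ because $s$ has mean zero given the earlier variables. If $w$ is earlier than $v$, the factor $\xi_v$ is centered and independent of the other two. If $w=v$, the same is true of $\xi_u$.

### Proof of Lemma 1

(a) Let disjoint $M$-paths $\pi$ from $u$ to $a$ and $\pi'$ from $v$ to $b$ violate Definition 2.

*Case 1: the paths are linked, and $a,b$ are nonadjacent.* By symmetry, suppose that $v$ has a parent $p$ on $\pi$. Copy along $\pi$ from $p$ onward, along $p\to v$, and along $\pi'$. Let $\ell$ be the number of these edges, and put $\rho=\delta^\ell$.

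The pair $(X_a,X_b)$ is normal with correlation $\rho$, or has density $1+\rho\xi_a\xi_b$ relative to $\mu_a\otimes\mu_b$. The other target variables are independent of this pair, and their law does not depend on $\delta$. Hence the marginal score $f_\delta$ with respect to $\rho$ lies in $T^R$.

As $\delta\to0$, the distribution tends to $P_0$ and $f_\delta$ tends to $\xi_a\xi_b$. The Fisher information at $P_0$ is nonsingular, and all the relevant inner products are continuous in $\delta$. Thus $\|f_\delta\|\to1$, while $\|\Pi f_\delta\|\to0$ by (†) at $P_0$. Therefore $\kappa=\infty$.

*Case 2: the paths are not linked, and $a,b$ are adjacent.* By symmetry, suppose that $a\to b$. Then $v\ne b$, so $b$ has a predecessor $b^-$ on $\pi'$. Copy along both paths. The score $s=\xi_a(\xi_b-\delta\xi_{b^-})\in T_b$ satisfies
$$E[s\mid X_R]=(1-\delta^2)\xi_a\xi_b.$$
So $f=\xi_a\xi_b$ lies in $T^R$, and $\|f\|=1$.

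The variables on either path are independent of all variables off that path. Since the paths are not linked, (†) gives $\xi_u\xi_v\perp T$. Consequently $\|\Pi f\|\le\|f-\xi_u\xi_v\|$, which tends to $0$ as $\delta\to1$. Again $\kappa=\infty$.

(b) Take an $M$-path from $c$ to some $b\in R$ and copy along it. Let $c$ copy $\xi_u\xi_v$ in the discrete case and $(\xi_u+\xi_v)/\sqrt2$ in the Gaussian case. The path contains no parent of $u$ or $v$, so (†) gives $\xi_u\xi_v\perp T$.

In the discrete case, let $\eta$ be the variable copied by $b$. The score $\xi_b-\delta\eta$ has conditional expectation $(1-\delta^2)\xi_b$ given $X_R$, so $\xi_b\in T^R$. Since $\|\xi_b-\xi_u\xi_v\|\to0$ as $\delta\to1$, the price is infinite.

In the Gaussian case, $E[\varepsilon_b^2-1\mid X_R]=(1-\delta^2)(X_b^2-1)$. So $f=X_b^2-1$ lies in $T^R$, and $\|f\|^2=2$. Put $g=(\xi_u^2+\xi_v^2)/2-1$. As $\delta\to1$, we have $\|f-g-\xi_u\xi_v\|\to0$. Hence $\limsup\|\Pi f\|\le\|g\|=1$, and $\kappa_{\rm Gauss}\ge2$. ∎

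## B Technical Proofs of the Classification

### Proof of Lemma 2

Fix a cluster $K$ with target set $Q$. A singleton cluster satisfies the conclusion, so assume $|K|>1$. Every vertex of $K$ starts an $M$-path, and all such paths stay in $K$.

*Step 1: $K$ is uniform.* Let $z\in R\setminus K$. Compare the one-vertex path $z$ with an $M$-path from $v\in K$ to $b$. If $z\to v$, the paths are linked. Then $z$ and $b$ are adjacent, and acyclicity gives $z\to b$. Conversely, if $z\to b$, the paths must be linked. The vertex $z$ has no parent in $K\cap M$, and $b$ is not its parent, so $z\to v$.

Thus $z\to v$ if and only if $z\to b$. The two endpoints of any edge used to define $K$ have $M$-paths to a common end. They therefore have the same outside parents, and uniformity follows by connectivity.

*Step 2: $Q$ is a clique.* Let $R(x)$ be the set of ends of $M$-paths starting at $x$. If $a,b\in R(x)$ are distinct, let $p$ be the last common vertex of two such paths. The first path from $p$ onward and the second path strictly after $p$ are disjoint and linked. So $a,b$ are adjacent, and $R(x)$ is a clique.

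Call $m\in K\cap M$ *initial* if it has no parent in $M$. We claim that the sets $R(m)$, for initial $m$, are pairwise nested or disjoint. Otherwise there are initial $m,m'$ and vertices
$$a\in R(m)\setminus R(m'),\qquad b\in R(m')\setminus R(m),\qquad c\in R(m)\cap R(m').$$
An $M$-path from $m$ to $a$ is disjoint from one from $m'$ to $c$, since $a\notin R(m')$. Their ends are adjacent, so they are linked. All parents of $m$ and $m'$ lie in $R$, so $c\to m$ or $a\to m'$. The first option creates a directed cycle. Hence $a\to m'$, and symmetrically $b\to m$. This gives a directed cycle through $m,a,m',b$, which proves the claim.

For each $x\in K$, the nonempty set $R(x)$ is contained in $R(m)$ for some initial $m$. It therefore lies in exactly one maximal set of this family. If $x\to x'$ and $x\in M$, then $R(x')\subseteq R(x)$, so $x$ and $x'$ determine the same maximal set. By connectivity, $Q$ lies in a single $R(m)$, and is a clique.

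*Step 3: the sweep passes.* We extend two paths backward by always moving the later starting point, a device familiar from the disjoint paths problem in DAGs [17].

At every stage, $S$ contains the unvisited vertices of $Q$. The next vertex to be visited lies in $S\cup F$, because it is in $Q$ or has a visited child. We also maintain this invariant:

> For distinct $s\in S$ and $x\in S\cup F$, there are disjoint $M$-paths starting at $s$ and $x$ whose other vertices have all been visited.

Initially, one-vertex paths suffice. Consider the visit to $v$, and denote the updated sets by $S',F'$. For every $s\in S'$, the invariant supplies paths starting at $s$ and $v$. Their ends are adjacent by Step 2, so the paths are linked. Visited vertices are later than both $s$ and $v$, so the only possible link is $s\to v$. Hence $S'\subseteq\mathrm{pa}(v)$, and the sweep does not fail.

To restore the invariant, take distinct $s\in S'$ and $x\in S'\cup F'$.

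- If $x\notin\mathrm{pa}(v)$, then $v,x\in F$ and $S'=S$. The old paths still work.
- If $x\in\mathrm{pa}(v)\cap M$, take the paths for $s$ and $v$, and prepend $x$ to the second.
- If $x\in Q$, then $x\in S'$. When $s\in M$, apply the previous case with the roles exchanged. When $s\in Q$, use one-vertex paths. ∎

### Gaussian scores as symmetric operators

Let $H_A=\operatorname{span}\{X_v:v\in A\}$, with the covariance inner product. The $\varepsilon_v$ form an orthonormal basis of $H_V$. The *compression* of an operator to a subspace is its restriction to that subspace, followed by orthogonal projection onto it.

To a symmetric operator $B$ on $H_V$, associate $s_B=\varepsilon^\top B\varepsilon-\operatorname{tr}B$. Then $\|s_B\|^2=2\|B\|_{\rm HS}^2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Conditioning on $X_R$ corresponds to compressing $B$ to $H_R$, as one sees in an orthonormal basis adapted to $H_R$. By the description of $T_v$, we have $s_B\in T$ exactly when
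$$\text{for every }v,\text{ the projection of }B\varepsilon_v\text{ onto the span of the earlier variables lies in }H_{\mathrm{pa}(v)}.\tag{3}$$
Call such an operator *admissible*.

### Proof of Lemma 3

Work in the Gaussian model of $\vec G_K$, at an arbitrary parameter value.

**Claim.** *Let $W$ be the unvisited set at some stage of the sweep, with current sets $S,F$. Let $U=H_S+\operatorname{span}\{y\}$, where $y\in H_{S\cup F}$. Every symmetric operator $B$ on $U$ has an admissible extension $B\oplus B''$ to $H_W=U\oplus U^\perp$ with $\|B''\|_{\rm op}\le\|B\|_{\rm op}$.*

We use induction on $|W|$, the empty case being trivial. Let $v$ be the last vertex of $W$, let $S',F'$ be the updated sets, and put $H^-=H_{W\setminus\{v\}}$. We first construct a vector $y'\in H_{S'\cup F'}$, spaces
$$U'=H_{S'}+\operatorname{span}\{y'\},\qquad U^+=U'\oplus\operatorname{span}\{\varepsilon_v\}\supseteq U,$$
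and a symmetric extension $B^+$ of $B$ to $U^+$. This extension will have the same operator norm as $B$ and satisfy (3) at $v$.

*Case $v\in S$.* Here $S\cup F=S'\cup\{v\}$ and $S'\cup F'=\mathrm{pa}(v)$. Let $y'$ be the projection of $X_v$ onto $H^-$. Then $U\subseteq H_{S'\cup\{v\}}\subseteq U^+$. Put $B^+=B\oplus0$. Condition (3) holds at $v$ because $U'\subseteq H_{\mathrm{pa}(v)}$.

*Case $v\in F$.* Here $S'=S\subseteq\mathrm{pa}(v)$. We may assume $y\perp H_S$. Write $y=y'+t\varepsilon_v$ with $y'\in H^-$. Then $y'\in H_{S\cup F'}$ and $y'\perp H_S$. Put
$$\lambda=\langle By,y\rangle/\|y\|^2,\qquad B^+=B\oplus\lambda I,$$
with $\lambda=0$ if $y=0$. We have $|\lambda|\le\|B\|_{\rm op}$. The orthogonal complement of $H_S$ in $U^+$ is the orthogonal sum of $\operatorname{span}\{y\}$ and $U^+\ominus U$. The compression of $B^+$ to this complement is therefore $\lambda I$. The complement contains $\varepsilon_v$, so
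$$B^+\varepsilon_v-\lambda\varepsilon_v\in H_S\subseteq H_{\mathrm{pa}(v)}.$$
This gives (3) at $v$.

In either case, let $B'$ be the compression of $B^+$ to $U'$. By induction, it has an admissible extension $B'\oplus D$ to $H^-$, with $\|D\|_{\rm op}\le\|B\|_{\rm op}$. Consider $B^+\oplus D$ on $H_W$. It extends $B$, has the same operator norm, and satisfies (3) at $v$. Its compression to $H^-$ is $B'\oplus D$, so it satisfies (3) at all earlier vertices. This proves the claim.

Let $m=|K\cap M|$. The lemma is trivial for $m=0$, so assume $m\ge1$. Apply the construction at the start of the sweep, with $U=H_Q$. The last vertex $v$ of $K$ lies in $Q$ and has a parent $p\in M$, so the first case applies. If the resulting $y'$ lies in $H_{S'}$, replace it by $X_p$. This preserves every property used above. We can thus arrange that $\dim U^+=|Q|+1$.

The final extension then has the form $\widetilde B=B\oplus0\oplus D$, where $D$ acts on a space of dimension $m-1$. Consequently,
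$$\|\widetilde B\|_{\rm HS}^2\le\|B\|_{\rm HS}^2+(m-1)\|B\|_{\rm op}^2\le m\|B\|_{\rm HS}^2.$$
The second expression in (1) gives $\kappa_P\le m$. ∎

### Proof of Theorem 2

Lemma 1(a) gives (1)$\Rightarrow$(2), Lemma 2 gives (2)$\Rightarrow$(3), and (4)$\Rightarrow$(1) is immediate. Assume statement (3), and delete the non-ancestors of $R$.

Let $K$ be a cluster with target set $Q$ and common outside parent set $C\subseteq R$. For $v\in K$, write $X_v$ as $\widetilde X_v$ plus an element of $H_C$, where $\widetilde X_K$ follows the model of $\vec G_K$ with the same internal coefficients and errors. The vectors $\widetilde X_K$ are independent across clusters. Also, $X_C$ is independent of $\widetilde X_K$, because $C$ precedes all of $K$. Finally, $X_R$ and $\widetilde X_R$ determine each other by a triangular linear transformation.

Let $T_K$ be the score space of $\vec G_K$, evaluated at $\widetilde X_K$, and put
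$$A_K=\operatorname{span}\{\varepsilon_vX_c:v\in K,\ c\in C\}.$$
Uniformity gives the orthogonal decomposition $T=\bigoplus_K(A_K\oplus T_K)$. Since
$$E[\varepsilon_vX_c\mid X_R]=X_c\,E[\varepsilon_v\mid\widetilde X_Q]\in A_K,$$
conditioning on $X_R$ acts on $A_K$ as an orthogonal projection. On $T_K$, it acts as conditioning on $\widetilde X_Q$. The image of $T_K$ is orthogonal to every $A_{K'}$ by self-adjointness, and to every other $T_{K'}$ by independence.

The singular values of the conditioning map are therefore those of the cluster models, together with some zeros and ones. The parameters of the clusters vary freely, which proves formula (2). Lemma 3 now gives statement (4).

It remains to identify the marginal model. Each $Q$ is a clique, since its unvisited vertices remain in $S$ throughout a successful sweep. Thus $X_Q$, being a linear function of $X_C$ plus the independent vector $\widetilde X_Q$, has the conditional form required by $\vec G_R$. Conversely, every law in the model of $\vec G_R$ arises as a margin by making $X_M$ independent noise. ∎

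### Proof of Theorem 1

If (1) holds, Proposition 1 gives an equivalent DAG with $\mathrm{An}(R)=R$. Both prices are then $1$, so (2)–(5) hold. Since (2)$\Rightarrow$(3) and (4)$\Rightarrow$(5), it remains to derive (1) from either (3) or (5).

Under either assumption, Lemma 1 shows that $M$ is path-coherent, and that no v-structure within $\mathrm{An}(R)$ has both parents in $M$. By Lemma 2, every cluster is uniform and passes the sweep.

We claim that no $\vec G_K$ has a v-structure. Suppose that $x\to c\leftarrow x'$ in $K$, with $x\in Q$. After $c$ is visited, $x$ stays in $S$ and $x'$ stays in $S\cup F$ until one of them is visited. At that visit, the other belongs to the updated set $S$, and must be a parent of the visited vertex. So $x,x'$ are adjacent, proving the claim.

Each cluster thus has a chordal skeleton in which $Q$ is a clique. Reorient it without v-structures, placing $Q$ first.

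The resulting graph is acyclic. Indeed, by uniformity, an edge from cluster $K$ to cluster $K'$ forces the first vertex of $K$ to precede the first vertex of $K'$ in the original order. Moreover, no edge enters the original set $\mathrm{An}(R)$ from outside.

The v-structures are also unchanged. At a vertex of $K$, they correspond both before and after reorientation to the nonadjacent pairs of outside parents of $K$. Vertices outside the clusters keep their parents.

We have obtained an equivalent DAG with no edge from $M$ to $R$. Proposition 1 gives (1). ∎

## C Technical Proofs for a Single Target

Let $Y=X_r/\|X_r\|$ and $t_v=\langle Y,\varepsilon_v\rangle$, so that $\sum_vt_v^2=1$. Let $q(A)$ be the squared norm of the projection of $Y$ onto $H_A$, and put $a_v=q(\mathrm{pa}(v))$. Then $q(\mathrm{Pa}(v))=a_v+t_v^2$.

The space $T^R$ is spanned by $Y^2-1$, which has squared norm $2$. Its projection onto $T_v$ has squared norm $2t_v^4+4t_v^2a_v$. Hence
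$$\frac1{\kappa_P}=\sum_v\left(t_v^4+2t_v^2a_v\right).\tag{4}$$

Call $v_1,\dots,v_j$ a *chain* if $a_{v_{i+1}}\ge a_{v_i}+t_{v_i}^2$ for all $i<j$ and all parameter values. This inequality holds whenever $\mathrm{pa}(v_{i+1})$ contains $\mathrm{Pa}(v_i)$, or d-separates the remaining part of it from $r$. The contribution of a chain to (4) is at least $(\sum_it_{v_i}^2)^2$. By the Cauchy–Schwarz inequality,
$$\text{a partition of }V\text{ into }k\text{ chains implies }\kappa_{\rm Gauss}\le k.\tag{5}$$

### Proof of Theorem 3

Delete the non-ancestors of $r$.

(1) The graph is a tree directed toward $r$. Let it have $k$ roots. For an edge $u\to v$, the vertex $u\in\mathrm{pa}(v)$ blocks the unique path from each parent of $u$ to $r$. So every directed path is a chain. Choosing one incoming edge at each non-root partitions the tree into $k$ directed paths, and (5) gives $\kappa\le k$.

For the reverse inequality, set all edge coefficients to $1$. Take $\sigma_v=1$ at the roots, and let $\sigma_v\to0$ elsewhere. At each root, $a_v=0$ and $t_v^2\to1/k$. All other $t_v$ tend to zero. Thus (4) tends to $1/k$.

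(2) Order the maximal cliques $C_1,\dots,C_k$ of $\Gamma$ so that, for $j>1$, the set $C_j\cap\bigcup_{i<j}C_i$ is a proper subset of an earlier clique [16]. Order the vertices by the first clique containing them, and orient $\Gamma$ accordingly. This gives a Markov equivalent DAG. The new vertices of each clique form a chain, and $r$ can be appended to any one of these chains. Hence $\kappa\le k$.

Let $v_j$ be the last vertex of $C_j$, so that $\mathrm{Pa}(v_j)=C_j$. Choose nonzero numbers $c_{jv}$ for $v\in C_j$ such that $\sum_jc_{jv}=0$ whenever $v$ belongs to at least two maximal cliques. For $L>0$, define a Gaussian law by
$$\sum_{v\in C_j}c_{jv}X_v=\eta_j\quad(1\le j\le k),\qquad X_r=\sum_j\eta_j+L^{-1}\varepsilon_r,$$
and by $X_v=L\varepsilon_v$ at the remaining vertices. The $j$th equation defines $X_{v_j}$, and $\eta_j=\operatorname{sign}(c_{jv_j})\varepsilon_{v_j}$. Written in terms of $X$, the sum $\sum_j\eta_j$ involves only vertices lying in one maximal clique. These are the simplicial vertices, which are parents of $r$. So the law belongs to the model.

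As $L\to\infty$, the variables $X_v/L$ on $\Gamma$ converge to variables $X_v^\infty$ that are orthogonal to $\varepsilon_r$ and to every $\eta_j$. We claim that, up to scaling, the only linear relation among the variables $X^\infty_{C_j}$ is $\sum_vc_{jv}X_v^\infty=0$.

To see this, use induction on $j$. The old vertices of $C_j$, if any, form a proper subset of an earlier clique. That clique's only relation has full support, so their variables are linearly independent. Each new vertex other than $v_j$ contributes a fresh error. Thus the variables $X^\infty_{\mathrm{pa}(v_j)}$ are linearly independent, proving the claim.

It follows that the projection onto $H_{\mathrm{pa}(v_j)}$ converges to the projection onto the span of $X^\infty_{\mathrm{pa}(v_j)}$. Therefore $a_{v_j}\to0$. Also $t_{v_j}^2\to1/k$, and all other $t_v$ tend to zero. So (4) tends to $1/k$. ∎

### Proof of Theorem 4

*Step 1: from bilinear systems to DAGs.* Take disjoint finite sets $Z,I,J$, supports $A_v\subseteq Z$ for $v\in I\cup J$, and a set of pairs $N\subseteq I\times J$. Consider the system
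$$\ell_u\cdot x_w=1\qquad\text{for }(u,w)\in N,\tag{6}$$
where the unknown vectors $\ell_u,x_w\in\mathbb R^Z$ are supported in $A_u$ and $A_w$. Call it *approximately solvable* if all errors $e_{uw}=1-\ell_u\cdot x_w$ can be made simultaneously arbitrarily small.

Build a DAG as follows. Start with a complete DAG on $Z\cup\{z^*\}$, with $z^*$ last. For $u\in I$ and $w\in J$, put
$$\mathrm{pa}(u)=A_u,\qquad \mathrm{pa}(w)=(Z\setminus A_w)\cup\{u:(u,w)\in N\}.$$
Finally, add $r$ as a child of every other vertex, and let $k=|I|+|J|+1$. The set $Z\cup\{z^*,r\}$ is a chain, and each other vertex is a chain by itself. So $\kappa\le k$.

We claim that $\kappa=k$ if and only if (6) is approximately solvable.

Suppose that $\kappa=k$, and take laws along which (4) tends to $1/k$. Near-equality in the proof of (5) forces $t_v^2\to1/k$ for $v\in I\cup J$, and $a_w\to0$ for $w\in J$. Let $Y_w$ be the projection of $Y$ onto $H_{\mathrm{pa}(w)}$, and set
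$$x_{wz}=\langle Y-Y_w,X_z\rangle,\qquad \ell_{uz}=-\beta_{uz}/\sigma_u.$$
These vectors have the required supports. For $(u,w)\in N$, the identity $\langle Y-Y_w,X_u\rangle=0$ gives
$$t_u-\ell_u\cdot x_w=\langle Y_w,\varepsilon_u\rangle.$$
The right side has absolute value at most $\sqrt{a_w}$, which tends to zero. So the vectors $\ell_u/t_u$ and $x_w$ solve (6) approximately.

Conversely, take any vectors $\ell_u,x_w$ with the required supports. Define
$$X_z=L\varepsilon_z\ \ (z\in Z),\qquad X_u=\varepsilon_u-\sum_z\ell_{uz}X_z\ \ (u\in I),\qquad X_v=\varepsilon_v\ \ (v\in J\cup\{z^*\}),$$
and $X_r=\sum_{v\in I\cup J\cup\{z^*\}}\varepsilon_v+L^{-1}\varepsilon_r$. This law belongs to the model, since every other vertex is a parent of $r$. We have $t_z=0$ on $Z$ and $a_v=0$ on $I\cup\{z^*\}$.

For $w\in J$, the variable
$$g_w=\sum_{u:(u,w)\in N}e_{uw}\varepsilon_u-L^{-1}\sum_zx_{wz}\varepsilon_z$$
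has the same covariance as $X_r$ with each parent of $w$, namely $0$ for parents in $Z$ and $1$ for parents in $I$. The two variables thus have the same projection onto $H_{\mathrm{pa}(w)}$, and $a_w\le\|g_w\|^2/\|X_r\|^2$. Letting $L\to\infty$ in (4) yields
$$\kappa\ge\frac{k^2}{k+2\sum_{(u,w)\in N}e_{uw}^2}.\tag{7}$$
This proves the claim.

*Step 2: encoding sums of ratios.* Give each of finitely many nonzero real unknowns a *type* in $Z$. Consider equations of the form
$$\sum_{z\in Z'}p_z/q_z=1,\tag{8}$$
where $Z'\subseteq Z$ and the unknowns $p_z,q_z$ have type $z$. We encode them in the form (6).

For each unknown $p$ of type $z$, create $u_p\in I$ and $w_p\in J$ with support $\{z\}$, and put $(u_p,w_p)$ in $N$. For each equation, create $u\in I$ and $w\in J$ with support $Z'$. Put $(u,w)$ in $N$, together with $(u,w_{p_z})$ and $(u_{q_z},w)$ for every $z\in Z'$.

Given values of the unknowns, take $\ell_{u_p,z}=p$, $x_{w_p,z}=1/p$, $\ell_{uz}=p_z$ and $x_{wz}=1/q_z$. The only errors are then those of the equations (8). Conversely, along approximate solutions of (6), define $p=\ell_{u_p,z}$. The constraints force $\ell_{uz}=(1+o(1))p_z$ and $x_{wz}=(1+o(1))/q_z$. Hence
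$$\sum_{z\in Z'}(1+o(1))\,p_z/q_z\longrightarrow1.\tag{9}$$

*Step 3: NP-hardness.* Positive one-in-three satisfiability asks whether Boolean variables $1,\dots,n$ can be assigned so that each of a given list of triples contains exactly one true variable. This problem is NP-complete [18].

Take $Z=\{0,1,\dots,n\}$. For each $i$, introduce unknowns $p_i,q_i$ of type $i$ and $p_i',q_i'$ of type $0$. Write $s_i=p_i/q_i$ and $y_i=p_i'/q_i'$. Impose
$$s_i+y_i=1,\qquad s_i^{-1}+y_i=1$$
for every $i$, and impose $s_h+s_i+s_j=1$ for every triple $\{h,i,j\}$. All these equations have the form (8).

A satisfying assignment gives approximate solutions. Take $s_i=-1$ for true variables and $s_i=1$ for false ones, and let $y_i\to1-s_i$ through nonzero values.

Conversely, suppose that (9) holds for every equation. If $|s_i|\to\infty$ along a subsequence, the first equation forces $|y_i|\to\infty$, whereas the second forces $y_i\to1$. The case $s_i\to0$ is excluded in the same way. We may therefore pass to a subsequence on which every $s_i$ has a finite nonzero limit and every $y_i$ converges. The limits satisfy $s_i=s_i^{-1}$, so $s_i=\pm1$. Each triple then contains exactly one value $-1$.

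The construction has polynomial size, and the instance is satisfiable exactly when $\kappa\ge k$.

*Step 4: a non-integer price.* Encode the single equation $p/p+p'/p'=1$, where $p,p'$ have different types. Then $|Z|=2$ and $|I|=|J|=3$, so the DAG has ten vertices and $k=7$. The left side of (9) tends to $2$, so the system is not approximately solvable, and $\kappa<7$.

Now take $\ell_u=(1/2,1/2)$ at the equation's vertex $u$, and set every other permitted coordinate to $1$. Exactly two errors are nonzero, and both equal $1/2$. By (7), $\kappa\ge49/8>6$. ∎
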